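\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\title{\Large\bf Limits of tractable stability conditions for a cascade system with three or more stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a cascade of single-server stations, in which an empty station takes a customer from the preceding queue when that queue exceeds a threshold. Miyazawa and Morozov characterized its stability by rational inequalities for two stations, and through implicitly defined traffic intensities for more stations. We prove three limits on making the latter criterion explicit. First, even with Poisson arrivals and exponential service, the stability region for three or more stations has no finite description by arithmetic operations, real exponentials, logarithms and quantifiers. This holds for all thresholds. Second, for three stations with middle threshold one and suitably chosen distributions, the set of common arrival speeds at which the system is stable can be any open set $U\subset(0,\infty)$ with $(0,1]\subset U$ and $\sup U<8/5$. Third, for any number of stations and any thresholds, we determine exactly the rates which guarantee stability for all service time distributions and all unbounded, spread-out inter-arrival time distributions.
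\end{abstract}

\section{Introduction}

We study how explicit a stability condition for a cascade system can be. This system has $k$ single-server stations, each with its own renewal arrivals and i.i.d.\ service times. When queue $i$ exceeds a threshold $c_i\ge1$ and station $i+1$ is empty, a waiting customer is transferred to station $i+1$, where it is served with low priority. Stability means positive Harris recurrence.

Let $\lambda_i$ and $\mu_i$ be the arrival and service rates at station $i$, let $\rho_i=\lambda_i/\mu_i$, and let $\mu_{i|(i+1)}$ be the service rate of a customer transferred from station $i$. Under regularity conditions on the arrivals, Miyazawa and Morozov \cite{MM} show that the system is stable if and only if $\rho_k<1$ and
\begin{equation}\label{eq:MM}
 \lambda_i<\mu_i+\mu_{i|(i+1)}(1-\rho^*_{i+1})
\end{equation}
for all $i<k$. Here the effective traffic intensity $\rho^*_j$ is the fraction of time that server $j$ spends on its own customers. Since $\rho_k^*=\rho_k$, this criterion is explicit for $k=2$, but not for $k\ge3$. The explicit necessary conditions and sufficient conditions of Delgado and Morozov \cite{DM} do not meet. A tractable criterion was conjectured in \cite{MMconj} and refuted by Kim and Kim \cite{KK}. (Our account of these three papers follows \cite{MM}.)

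The failure of one conjecture leaves room for other improvements of \eqref{eq:MM}. One may hope for a different closed formula, at least for exponential distributions. One may hope that the stability region keeps a simple shape, so that there is a critical traffic level. One may also ask for the best sufficient condition which uses only the rates. We answer these three questions.
\begin{itemize}
\item For exponential distributions, $k=3$ and any thresholds, no finite formula built from arithmetic operations, real exponentials, logarithms and quantifiers describes the stability region (Theorem~\ref{thr:explog}).
\item There need not be a critical traffic level. Let $k=3$ and $c_2=1$, and speed up all arrival processes by a factor $x$. For suitable distributions, the set of stable $x$ is any prescribed open set $U$ with $(0,1]\subset U$ and $\sup U<8/5$ (Theorem~\ref{thr:open}).
\item For any $k$ and thresholds, the rates guarantee stability for all distributions allowed in \cite{MM} if and only if $\rho_k<1$ and each $i<k$ satisfies $\lambda_i\le\mu_i$ or $\lambda_i<\mu_i+\mu_{i|(i+1)}(1-\rho_{i+1})$ (Theorem~\ref{thr:rates}).
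\end{itemize}
The first two results extend to every $k\ge3$, and both fail for $k=2$ by \cite{MM}.

Irregular stability regions are known for other models. Dumas \cite{Dumas} gives a non-monotone region for a multiclass network, Feige \cite{Feige} a disconnected set of stable rates for a packet network, and Baccelli and Bonald \cite{BB} a fractal region for window flow control. Dependence on the distributions is shown in \cite{CFK,DHV}, and Gamarnik \cite{Gam} proves undecidability for a class of constrained random walks and queueing systems. Our first two results concern one fixed architecture with three servers and no feedback, and the second prescribes the stability set exactly. Elliptic integrals are familiar for two coupled queues since Fayolle and Iasnogorodski \cite{FI}. Our proof of Theorem~\ref{thr:explog} recovers such an integral from the stability boundary without solving for the stationary distribution.

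The paper has six sections. Section~\ref{sec:model} introduces the model and a bound on $\rho_j^*$. The results for three stations are stated in Section~\ref{sec:three} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:general} treats general $k$, and Section~\ref{sec:conc} lists what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Cascade system and effective traffic intensities}\label{sec:model}

Customers arriving at station $i$ from outside are of class $i$, and are served there in order of arrival. Let $Q_i(t)$ be their number at time $t$, including the one in service. Whenever $i<k$, $Q_i(t)>c_i$ and station $i+1$ holds no customer, one waiting customer moves there and becomes a customer of class $i|(i+1)$. Class $i+1$ has preemptive-resume priority over this class. A customer leaves the system when its service is completed. At simultaneous events, we handle service completions first, then arrivals, and then transfers.

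The inter-arrival times at each station and the service times of each class form independent i.i.d.\ sequences of positive random variables with finite means. Throughout, we make the assumption of \cite{MM}.

\begin{assumption}\label{ass}
Each inter-arrival time distribution has unbounded support and is spread out, that is, one of its convolution powers has a nonzero absolutely continuous component.
\end{assumption}

Classes $i,\ldots,k$ and the customers transferred from them are not affected by the other classes. Their queue lengths and remaining arrival and service times form a Markov process $X_{i,k}$, which we call stable if it is positive Harris recurrent. In that case, $\rho_i^*$ denotes the stationary probability of $\{Q_i\ge1\}$. It is also the almost sure fraction of time spent in this set, from any initial state. The system is stable if $X_{1,k}$ is.

\begin{proposition}[Lemma 5.1 and Theorem 5.1 of \cite{MM}; see also \cite{KK}]\label{pro:MM}
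The process $X_{k,k}$ is stable if and only if $\rho_k<1$, and then $\rho_k^*=\rho_k$. For $i<k$, $X_{i,k}$ is stable if and only if $X_{i+1,k}$ is stable and \eqref{eq:MM} holds, and then $\rho_i^*<1$.
\end{proposition}

We will compare a station with a server which has no waiting room. Let $\tau_j(1),\tau_j(2),\ldots$ be the inter-arrival times of class $j$, let $S_j$ be an independent service time of this class, and put
\[
 M_j=\min\{n\ge1;\ \tau_j(1)+\cdots+\tau_j(n)\ge S_j\}.
\]

\begin{lemma}\label{lem:loss}
If $X_{j,k}$ is stable, then $1\le\rho_j/\rho_j^*\le\E(M_j)$.
\end{lemma}

\begin{proof}
Class-$j$ services are completed at rate $\mu_j\rho_j^*\le\lambda_j$, which is the first inequality.

Feed a single-server loss system with the arrivals of class $j$. Start it and station $j$ empty, and give the $n$th class-$j$ service the same length in both. We claim that the $n$th service starts no later at station $j$ than in the loss system. This is clear for $n=1$. Suppose that it holds for $n$, and let the loss system start service $n+1$ at time $t$. Then station $j$ has completed $n$ services by time $t$. Moreover, $Q_j(t)\ge1$, because $t$ is an arrival epoch and a transfer leaves at least $c_j$ customers behind. Hence service $n+1$ has started by time $t$, and the claim follows.

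The loss system starts services at rate $\lambda_j/\E(M_j)$, so $\mu_j\rho_j^*\ge\lambda_j/\E(M_j)$.
\end{proof}

\section{Three-station cascade system}\label{sec:three}

We first specify the class of formulas to be excluded.

\begin{definition}
A subset of $\R^d$ is an \emph{exp-log set} if it is definable, with real parameters, in the structure $(\R,+,\cdot,<,\exp)$. That is, it is described by a finite formula made of real constants and variables, $+$, $\cdot$, $\exp$, $=$, $<$, the logical connectives, and quantifiers over real variables. An \emph{exp-log function} is a function whose graph is an exp-log set.
\end{definition}

Such a formula may involve quotients, logarithms, real powers, eigenvalues of matrices of a fixed size, solutions of real equations such as $ye^y=x$, and optimization over finitely many real variables. Suprema and limits with respect to a real variable preserve the class of exp-log functions, because they are expressed by quantifiers.

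\begin{theorem}\label{thr:explog}
Let $k=3$, fix any thresholds $c_1,c_2\ge1$, and let all inter-arrival and service times be exponential. Then the set of rates
\[
 (\lambda_1,\lambda_2,\lambda_3,\mu_1,\mu_2,\mu_3,\mu_{1|2},\mu_{2|3})\in(0,\infty)^8
\]
for which the system is stable is not an exp-log set. In particular, it is not a finite Boolean combination of polynomial inequalities.
\end{theorem}

We next turn to general distributions. For a three-station system $\Sigma$ and $x>0$, let $\Sigma_x$ be obtained by one of the following operations.
\begin{itemize}
\item[(a)] All inter-arrival times are divided by $x$.
\item[(b)] Only the inter-arrival times of class 2 are divided by $x$.
\item[(c)] Only the service times of class 2 are multiplied by $x$.
\end{itemize}
In each case a larger $x$ means a heavier load. Put $w=8/5$ in case (a), and $w=2$ in cases (b) and (c).

\begin{theorem}\label{thr:open}
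Fix one of the operations (a), (b), (c), and let $c_1\ge1$ and $c_2=1$. Let $U\subset(0,\infty)$ be open, with $(0,1]\subset U$ and $\sup U<w$. Then there is a three-station system $\Sigma$ satisfying Assumption~\ref{ass} such that
\[
 \{x>0;\ \Sigma_x\text{ is stable}\}=U .
\]
It has Poisson arrivals at stations 1 and 3, and all its service times have bounded densities with bounded supports.
\end{theorem}

\begin{remark}
Thus stability may be lost and regained infinitely often as all arrival rates grow in proportion. In the range $0<x<3/2$, the unstable values may form a single point, or a Cantor set of positive measure. For $x\le4$ outside the closure of $U$, our system violates \eqref{eq:MM} for $i=1$ with strict reverse inequality. So the instability there is not a matter of critical loading.
\end{remark}

The mechanism behind Theorem~\ref{thr:open} is simple. Let class 2 arrive at integer times, and let station 3 take every waiting customer at once. If class-2 services last slightly less than 1, server 2 is almost always busy. If they last slightly more than 1, every second customer is transferred, and server 2 is free for almost half of the time. Slowing server 2 therefore increases the help it gives to station 1. The work lies in controlling this effect exactly when station 3 has finite speed and its own customers.

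\section{Proofs of Theorems \ref{thr:explog} and \ref{thr:open}}\label{sec:proofs}

\subsection{Auxiliary lemmas for the exponential case}

For $0<r<1$, let
\[
 f(r)={}_2F_1\big(\tfrac12,\tfrac32;2;r\big)=\frac4\pi\int_0^{\pi/2}\frac{\sin^2\theta}{\sqrt{1-r\sin^2\theta}}\,d\theta .
\]
Write $c=c_2$. For real $n\ge1$, consider exponential distributions with
\begin{equation}\label{eq:rates}
 \lambda_2=\mu_2=n,\qquad \mu_{2|3}=n^2,\qquad \lambda_3=r,\qquad \mu_3=1 .
\end{equation}
Then $X_{2,3}$ is stable by Proposition~\ref{pro:MM}. Put $p(n,r)=1-\rho_2^*$.

\begin{lemma}\label{lem:limit}
For each $r\in(0,1)$,
\begin{equation}\label{eq:limit}
 \lim_{n\to\infty}\sqrt n\,\Big(p(n,r)-\frac{1-r}{c+1}\Big)=r(1-r)f(r).
\end{equation}
\end{lemma}

\begin{proof}
We work with the stationary Markov chain of the numbers of customers of classes $2$, $2|3$ and $3$. Let $\pi_j=\PP(Q_2=j,Q_3=0)$, so that $\sum_j\pi_j=1-r$.

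On $\{Q_2>c,Q_3=0\}$, a transferred customer is being served. Such services are completed at an overall rate of at most $\lambda_2=n$, so $\sum_{j>c}\pi_j\le1/n$. A transfer never takes $Q_2$ below $c$. Hence, for $j<c$, the balance equation for the set $\{Q_2\le j,Q_3=0\}$ is
\[
 n\pi_j+r\PP(Q_2\le j,Q_3=0)=n\pi_{j+1}+\PP(Q_2\le j,Q_3=1).
\]
This gives $|\pi_j-\pi_{j+1}|\le1/n$, and therefore
\begin{equation}\label{eq:pi}
 \pi_j=\frac{1-r}{c+1}+O(1/n)\quad(0\le j\le c),\qquad \sum_{j>c}\pi_j\le\frac1n .
\end{equation}

Busy periods of class 3 which begin with $Q_2=j$ occur at rate $r\pi_j$. During such a period there are no transfers, so $Q_2$ evolves as an $M/M/1$ queue, independently of the length $B$ of the period. Let $\ell_j(t)$ be the mean idle time in $[0,t]$ of an $M/M/1$ queue with both rates equal to 1 and $j$ initial customers. Then
\begin{equation}\label{eq:cycle}
 p(n,r)-\pi_0=\PP(Q_2=0,Q_3>0)=\frac rn\sum_{j\ge0}\pi_j\,\E\big(\ell_j(nB)\big).
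\end{equation}
The mean idle time equals the mean number of unused potential services. Thus $\ell_j(t)=\E(\max_{s\le t}W(s)-j)^+$, where $W$ is the difference of two independent unit Poisson processes. By Doob's inequality, $\E(\max_{s\le t}W(s))^2\le8t$. Hence $\ell_j(t)\le\sqrt{8t}$, and Donsker's theorem with uniform integrability gives $\ell_j(t)/\sqrt t\to2/\sqrt\pi$. By \eqref{eq:pi}, \eqref{eq:cycle} and dominated convergence, the limit in \eqref{eq:limit} exists and equals $r(1-r)(2/\sqrt\pi)\,\E(\sqrt B)$.

The $M/M/1$ busy period $B$ has the classical density
\[
 e^{-(1+r)t}\sum_{j\ge0}\frac{r^jt^{2j}}{j!\,(j+1)!},\qquad t>0 .
\]
Termwise integration yields
\begin{align*}
 \frac2{\sqrt\pi}\,\E(\sqrt B)
 &=\frac{2}{\sqrt\pi}\sum_{j\ge0}\frac{\Gamma(2j+\frac32)\,r^j}{j!\,(j+1)!\,(1+r)^{2j+3/2}}\\
 &=(1+r)^{-3/2}\,{}_2F_1\Big(\tfrac34,\tfrac54;2;\frac{4r}{(1+r)^2}\Big).
\end{align*}
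This is $f(r)$ by the case $a=3/2$, $b=1/2$ of the quadratic transformation
\[
 {}_2F_1(a,b;a-b+1;r)=(1+r)^{-a}\,{}_2F_1\Big(\tfrac a2,\tfrac{a+1}2;a-b+1;\frac{4r}{(1+r)^2}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alg}
The function $f$ on $(0,1)$ is not an exp-log function.
\end{lemma}

This lemma is proved in Appendix~\ref{app:alg}.

\subsection{The proof of Theorem \ref{thr:explog}}

Suppose that the stability region is an exp-log set. Take the rates \eqref{eq:rates} and $\mu_1=\mu_{1|2}=1$. By Proposition~\ref{pro:MM}, the supremum of the values of $\lambda_1$ for which the system is stable is $1+p(n,r)$. Hence $p$ is an exp-log function of $(n,r)$, and so the left side of \eqref{eq:limit} is an exp-log function of $r$. By Lemma~\ref{lem:limit}, $f$ is then an exp-log function. This contradicts Lemma~\ref{lem:alg}. \qed

\subsection{An auxiliary lemma for nearly periodic arrivals}

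For $0<\varepsilon<1$, let $A_\varepsilon$ be the law of a time which equals 1 with probability $1-\varepsilon$, and otherwise equals 1 plus an exponential variable of mean 1. This law satisfies Assumption~\ref{ass} and has mean $1+\varepsilon$.

Consider stations 2 and 3 with $c_2=1$, where class 2 has inter-arrival law $A_\varepsilon$ and class 3 has Poisson arrivals of rate $\varepsilon$. Call a triple $F=(F_2,F_{2|3},F_3)$ of service time distribution functions \emph{admissible} if they are concentrated on $(0,6]$, $(0,1/4]$ and $[0,1/4]$, respectively, and $F_3(0)<1$. A class-3 customer with service time 0 is deleted on arrival, so this atom just thins the Poisson process. Put
\[
 \|F-F'\|=\max_{v}\sup_t|F_v(t)-F'_v(t)| .
\]
For admissible $F$, the process $X_{2,3}$ is stable, since $\lambda_2<1$, $\mu_{2|3}\ge4$ and $\rho_3\le1/4$. Define
\begin{equation}\label{eq:Delta}
 \Delta_\varepsilon(F)=\rho_2/\rho_2^*-\E\lceil S_2\rceil .
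\end{equation}
This measures the deviation from a loss system with arrivals at integer times.

\begin{lemma}\label{lem:pert}
For every $\kappa>0$ and all sufficiently small $\varepsilon>0$,
\[
 |\Delta_\varepsilon(F)|\le\kappa,\qquad|\Delta_\varepsilon(F)-\Delta_\varepsilon(F')|\le\kappa\|F-F'\|
\]
hold for all admissible $F$ and $F'$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:pert}. Its Lipschitz bound will allow us to cancel the deviation exactly.

\subsection{The proof of Theorem \ref{thr:open}}

In case (a), let $b(x)=3x/(4-x)$ for $x<4$ and $b(x)=\infty$ for $x\ge4$. In cases (b) and (c), let $b(x)=x$. In all cases $b(1)=1$, $b(w)=2$ and $b'\ge1$ on $[1,w]$. We construct stations 2 and 3 so that $\rho_2/\rho_2^*>b(x)$ holds in $\Sigma_x$ exactly for $x\in U$, and then choose station 1 to test this inequality.

The service time of class 2 will be $1/Y$, where $Y$ has a continuous distribution function $G$ on $[2/3,3]$. Put
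\[
 m(G)=\E(1/Y),\qquad g_G(x)=\E\lceil x/Y\rceil=1+\sum_{n\ge1}G(x/n).
\]

\medskip\noindent\emph{Step 1: a distribution which is critical on $[1,w]$.}
Let $G_0$ be the distribution function which equals $b-1$ on $[1,w]$. Then $g_{G_0}=b$ on $[1,w]$, and
\begin{equation}\label{eq:g0}
 g_{G_0}<b\quad\text{on }(w,4].
\end{equation}
In case (a), this follows from $g_{G_0}(x)\le\lceil x\rceil$ and $b(8/5)=2$, $b(2)=3$, $b(3)=9$. In the other cases, $g_{G_0}(x)=1+x/2+(x/3-1)^+<x$ on $(2,4]$. Moreover,
\begin{equation}\label{eq:m0}
 m(G_0)=\int_1^w\frac{b'(x)}x\,dx=
 \begin{cases}\frac14+\frac34\log2=0.769\ldots&\text{in case (a)},\\[2pt] \log2=0.693\ldots&\text{otherwise}.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: inserting the set $U$.}
Choose $\beta\in(\sup U,w)$ and then $\alpha<1$ with $\alpha>\max(\beta/2,2/3)$. Let $d=(\beta-\sup U)/2$, and define
\[
 \varphi(x)=\min\{d,\operatorname{dist}(x,(0,\infty)\setminus U)\}-\operatorname{dist}(x,U),\qquad x\in[1,w].
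\]
On $[1,w]$, this Lipschitz function is positive exactly on $U$, and negative outside the closure of $U$. Extend it continuously so that it is affine on $[\alpha,1]$ and on $[w,3]$, and vanishes outside $(\alpha,3)$. It has positive slope on these two intervals, since $\varphi(1)>0>\varphi(w)$.

Let $G_*=G_0+\eta\varphi$. For small $\eta>0$, this is a Lipschitz distribution function on $[\alpha,3]$ whose density is bounded away from zero there. Since $\beta/2<\alpha$,
\begin{equation}\label{eq:gstar}
 g_{G_*}=b+\eta\varphi\quad\text{on }[1,\beta].
\end{equation}
For $x\in[\beta,w]$, we have $\sum_{n\ge1}\varphi(x/n)=\varphi(x)+\varphi(x/2)\le-2d+d<0$. By continuity, this sum is negative on $[\beta,w']$ for some $w'\in(w,4)$, so $g_{G_*}<g_{G_0}\le b$ there. On $[w',4]$, $b-g_{G_0}$ is bounded away from zero by \eqref{eq:g0}. Hence we can fix $\eta$ so small that also
\begin{equation}\label{eq:gap}
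 \inf_{[\beta,4]}(b-g_{G_*})>0,\qquad |m(G_*)-m(G_0)|<0.01 .
\end{equation}

\medskip\noindent\emph{Step 3: cancelling the deviation.}
For $\delta>0$, let $\mathcal V$ be the set of $\delta$-Lipschitz functions $u:[1,\beta]\to[-\delta,\delta]$. It is complete in the supremum norm. Extend each $u$ continuously so that it is affine on $[\alpha,1]$ and on $[\beta,3]$, and vanishes outside $(\alpha,3)$. Put $G_u=G_*+u$.

The extension has Lipschitz constant at most $\delta/(1-\alpha)$, and $|g_{G_u}-g_{G_*}|\le6\delta$ on $(0,4]$. By \eqref{eq:gap}, we can therefore fix $\delta$ so small that all $G_u$ with $u\in\mathcal V$ are distribution functions on $[\alpha,3]$ with a common Lipschitz constant $\Lambda$, and
\begin{equation}\label{eq:gu}
 g_{G_u}+\delta<b\ \text{ on }[\beta,4],\qquad|m(G_u)-m(G_0)|<0.01 .
\end{equation}

Given $u$ and $\varepsilon$, define stations 2 and 3 of $\Sigma$ as follows. Class 2 has inter-arrival law $A_\varepsilon$ and service time $1/Y$, where $Y$ has distribution $G_u$. Class 3 has Poisson arrivals of rate $\varepsilon$. The service times of classes $2|3$ and $3$ are uniform on $(0,1/16)$. For $x\le4$, the process $X_{2,3}$ of $\Sigma_x$ is stable, since $\lambda_2\le4$, $\mu_{2|3}=32$ and $\rho_3\le1/8$. Whenever this process is stable, write $\gamma(x)$ for its ratio $\rho_2/\rho_2^*$.

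Let $1\le x\le4$. In cases (a) and (b), multiply all times in $\Sigma_x$ by $x$, which does not change $\gamma(x)$. In all cases, we then have the setting of Lemma~\ref{lem:pert} with an admissible triple $F^{u,x}$. Its first component is $F_2(t)=1-G_u(x/t)$, which is concentrated on $[1/3,6]$. The other two components are as follows.
\begin{itemize}
\item[(a)] Both are uniform on $(0,x/16)$.
\item[(b)] $F_{2|3}$ is uniform on $(0,x/16)$, and $F_3$ gives weight $1/x$ to this law and weight $1-1/x$ to the point 0.
\item[(c)] Both are uniform on $(0,1/16)$.
\end{itemize}
Consequently, for $u,u'\in\mathcal V$ and $x,x'\in[1,4]$,
\begin{equation}\label{eq:Lip}
 \|F^{u,x}-F^{u',x'}\|\le\|u-u'\|_\infty+(3\Lambda+2)|x-x'|.
\end{equation}

Take $\kappa\in(0,1)$ with $\kappa(3\Lambda+2)\le\delta$, and fix $\varepsilon<0.01$ for which Lemma~\ref{lem:pert} holds. By that lemma and \eqref{eq:Lip}, the formula
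\[
 (\Phi u)(x)=-\Delta_\varepsilon(F^{u,x}),\qquad x\in[1,\beta],
\]
defines a contraction of $\mathcal V$ into itself. From now on, let $u$ be its fixed point.

For $x\in[1,\beta]$, we have $g_{G_u}(x)=g_{G_*}(x)+u(x)$. Hence \eqref{eq:Delta} and \eqref{eq:gstar} give
\[
 \gamma(x)=g_{G_*}(x)+u(x)+\Delta_\varepsilon(F^{u,x})=b(x)+\eta\varphi(x).
\]
For $x\in[\beta,4]$, we have $\gamma(x)\le g_{G_u}(x)+\kappa<b(x)$ by \eqref{eq:gu}. For $x<1$, Lemma~\ref{lem:loss} gives $\gamma(x)\ge1>b(x)$.

Finally, let $x>4$, and suppose that $X_{2,3}$ is stable. In case (a), $b(x)=\infty$. In the other cases, $m(G_u)<3/4$ by \eqref{eq:m0} and \eqref{eq:gu}. Since $A_\varepsilon$ is concentrated on $[1,\infty)$, Lemma~\ref{lem:loss} then gives
\[
 \gamma(x)\le\E\lceil x/Y\rceil\le x\,m(G_u)+1<x=b(x).
\]
We have shown that, for all $x>0$,
\begin{equation}\label{eq:key}
 X_{2,3}\text{ is stable and }\gamma(x)>b(x)\quad\Longleftrightarrow\quad x\in U .
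\end{equation}

\medskip\noindent\emph{Step 4: station 1.}
Let $\rho=m(G_u)/(1+\varepsilon)$, so that $\rho_2^*=x\rho/\gamma(x)$ in $\Sigma_x$. Give station 1 Poisson arrivals, and give classes $1$ and $1|2$ uniformly distributed service times, with the following rates in $\Sigma$.

In case (a), $\rho>0.759/1.01>3/4$, so we may take $\lambda_1=\rho/3$, $\mu_1=4\rho/3-1$ and $\mu_{1|2}=1$. For $\Sigma_x$, condition \eqref{eq:MM} with $i=1$ becomes $x/3<4/3-x/\gamma(x)$, that is, $\gamma(x)>b(x)$.

In cases (b) and (c), take $\lambda_1=2-\rho$ and $\mu_1=\mu_{1|2}=1$. The condition becomes $x/\gamma(x)<1$, which is again $\gamma(x)>b(x)$.

The theorem now follows from \eqref{eq:key} and Proposition~\ref{pro:MM}. \qed

\section{General $k$-station cascade system}\label{sec:general}

By Proposition~\ref{pro:MM}, placing stations with $\rho_i<1$ in front of a cascade does not affect its stability. Thus the region of Theorem~\ref{thr:explog} is a section of the corresponding region for any $k>3$, which therefore is not an exp-log set either. Likewise, adding stations with Poisson arrivals and $\rho_i<1/4$ extends Theorem~\ref{thr:open} to $k>3$, with station $k-1$ in the role of station 2.

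We now determine what the rates alone can guarantee.

\begin{theorem}\label{thr:rates}
Fix $k\ge2$, the thresholds and all rates. The system is stable for every choice of distributions which has these rates and satisfies Assumption~\ref{ass} if and only if $\rho_k<1$ and, for each $i<k$,
\begin{equation}\label{eq:robust}
 \lambda_i\le\mu_i\qquad\text{or}\qquad\lambda_i<\mu_i+\mu_{i|(i+1)}(1-\rho_{i+1}).
\end{equation}
\end{theorem}

\begin{proof}
If $X_{i+1,k}$ is stable, then $\rho_{i+1}^*<1$ and $\rho_{i+1}^*\le\rho_{i+1}$, so \eqref{eq:robust} implies \eqref{eq:MM}. Sufficiency follows from Proposition~\ref{pro:MM} by backward induction.

For the converse, $\rho_k<1$ is clearly necessary. Suppose that \eqref{eq:robust} fails for some $i$. Put $j=i+1$, and choose the time unit so that $\lambda_j=1$. It suffices to find distributions for class $j$ under which \eqref{eq:MM} fails whenever $X_{j,k}$ is stable. All other distributions may be arbitrary.

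If $\rho_j<1$, let $S_j=\rho_j$, and let the inter-arrival time be $\rho_j$ plus an exponential variable of mean $1-\rho_j$. Then $M_j=1$, so $\rho_j^*=\rho_j$ by Lemma~\ref{lem:loss}, and \eqref{eq:MM} fails.

If $\rho_j\ge1$, take $\eta\in(0,1)$ and let $S_j=J-\eta$, where $J$ is a bounded positive integer-valued variable with mean $\rho_j+\eta$. Let the inter-arrival time be 1 with probability $1-\varepsilon$, and otherwise $1/2$ plus an exponential variable of mean $1/2$. Since $M_j\le2J$, we have $\E(M_j)\to\E(J)=\rho_j+\eta$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma~\ref{lem:loss} therefore gives
\[
 1-\rho_j^*\le1-\frac{\rho_j}{\rho_j+2\eta}\le2\eta .
\]
Since $\lambda_i>\mu_i$, condition \eqref{eq:MM} fails when $\eta$ is small enough.
\end{proof}

\begin{remark}
The sufficiency is a direct consequence of \cite{MM}. The content of the theorem is that this elementary condition cannot be relaxed at any point. In particular, if two adjacent stations have $\rho_i>1$ and $\rho_{i+1}\ge1$, then no amount of spare capacity further down the line guarantees stability, however fast the transferred customers are served.
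\end{remark}

\section{Concluding remarks}\label{sec:conc}

Theorem~\ref{thr:explog} does not exclude criteria which use integrals or other special functions, nor numerical evaluation of $\rho_2^*$. Trigonometric functions are also outside the class which it treats.

The construction for Theorem~\ref{thr:open} uses $c_2=1$ and an inter-arrival law with an atom. We do not know whether these features are needed, or how far the constants $8/5$ and $2$ can be increased. For the limiting loss system, $\lceil2y\rceil\le2\lceil y\rceil$ shows that $g_G(2x)>2x$ implies $g_G(x)>x$. This suggests that arbitrary behavior over a wider range of loads than a factor of two needs another mechanism.

The counterpart of Theorem~\ref{thr:rates} is to describe the rates for which \emph{some} choice of distributions is stable. We leave this open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:alg}}\label{app:alg}

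We use the following consequence of Wilkie's model completeness theorem \cite{Wilkie}, which says that exp-log functions are piecewise implicitly defined (Jones and Wilkie \cite{JW}).

\begin{proposition}\label{pro:JW}
Let $h:(0,1)\to\R$ be an exp-log function. Then there are an open subinterval $I$, analytic functions $y_1=h|_I,y_2,\ldots,y_m$ on $I$ and real polynomials $P_1,\ldots,P_m$ such that
\begin{equation}\label{eq:implicit}
 P_i(r,y_1,\ldots,y_m,e^{y_1},\ldots,e^{y_m})=0,\qquad r\in I,\ 1\le i\le m,
\end{equation}
and the Jacobian of the left sides with respect to $(y_1,\ldots,y_m)$ is nonsingular along this solution.
\end{proposition}

Here any occurrence of $e^r$ is absorbed by adding an unknown equal to $r$, and analyticity follows from the implicit function theorem. The function $f$ solves the hypergeometric equation
\begin{equation}\label{eq:ode}
 r(1-r)y''+(2-3r)y'-\tfrac34y=0 .
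\end{equation}
Suppose that $f$ is an exp-log function, and apply the proposition to $h=f$. We first show that \eqref{eq:ode} has a nonzero solution $y$ for which $y'/y$ is algebraic over $\CC(r)$. The argument uses the differential forms of Ax \cite{Ax}, and results of this type go back to Singer \cite{Singer}. We include it for completeness.

Let $z_j=e^{y_j}$ and $L=\CC(r,y_1,\ldots,y_m,z_1,\ldots,z_m)$, regarded as a field of meromorphic functions on a small disc centered in $I$. Differentiation of \eqref{eq:implicit} shows that $L$ is closed under $D=d/dr$. For a derivation $\partial$ of $L$, put
\[
 \omega(\partial)=\big(\partial z_j/z_j-\partial y_j\big)_{1\le j\le m}\in L^m .
\]
Then $\omega(D)=0$, and direct computation gives
\begin{equation}\label{eq:closed}
 \omega([\partial,\partial'])=\partial\,\omega(\partial')-\partial'\omega(\partial).
\end{equation}

Let $\mathcal D$ be the $L$-vector space of derivations of $L$ which vanish on $\CC(r)$. The $L$-linear map $\omega$ is injective on $\mathcal D$. Indeed, if $\partial\in\mathcal D$ and $\omega(\partial)=0$, then applying $\partial$ to \eqref{eq:implicit} shows that the Jacobian annihilates $(\partial y_j)_j$. So all $\partial y_j$ and $\partial z_j$ vanish.

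For $\partial\in\mathcal D$, we have $[D,\partial]\in\mathcal D$ and $\omega([D,\partial])=D\omega(\partial)$. Hence the subspace $\omega(\mathcal D)$ of $L^m$ is invariant under $D$. Take its basis in reduced row echelon form. The derivative of a basis vector belongs to the subspace and vanishes in all pivot coordinates, so it is zero. Thus $\mathcal D$ has a basis $\partial_1,\ldots,\partial_s$ with $\omega(\partial_i)\in\CC^m$. By \eqref{eq:closed} and injectivity, the $\partial_i$ commute with $D$ and with each other.

It follows that the $\partial_i$ act as commuting linear maps on the complex vector space of solutions of \eqref{eq:ode} in $L$. This space has finite dimension and contains $f$. Let $y$ be a common eigenvector (if $s=0$, take $y=f$). Then $\partial_i(Dy/y)=D(\partial_iy/y)=0$ for all $i$. In characteristic zero, an element of $L$ annihilated by all derivations over $\CC(r)$ is algebraic over $\CC(r)$. So $y'/y$ is algebraic.

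We now derive a contradiction. The local exponents of \eqref{eq:ode} are $\{0,-1\}$ at $0$, $\{0,0\}$ at $1$, and $\{1/2,3/2\}$ at $\infty$. Since $y'/y$ has finitely many branches, the line $\CC y$ has a finite orbit under the monodromy group. Because of the double exponent, the monodromy around $1$ is a unipotent $2\times2$ matrix other than the identity. Only one line has a finite orbit under the powers of such a matrix. Hence the orbit of $\CC y$ is a single line, and $y$ is an eigenvector of the whole group. Its eigenvalues for the loops around $0$, $1$ and $\infty$ must be $1$, $1$ and $-1$, respectively. This is impossible, because the product of these three loops is trivial. \qed

\subsection{Proof of Lemma \ref{lem:pert}}\label{app:pert}

Number the class-2 arrivals $0,1,2,\ldots$, with epochs $0=t_0<t_1<\cdots$, and let customer 0 find stations 2 and 3 empty. Denote its service time by $S$. Let $K\ge1$ be the index of the next customer who finds both stations empty, and let $N$ be the number of customers among $0,\ldots,K-1$ who are served at station 2. Thus $1\le N\le K$. Since class 3 has Poisson arrivals, $t_K$ is a regeneration epoch. We show below that $\E(K)<\infty$ for small $\varepsilon$. A fraction $\E(N)/\E(K)$ of the class-2 arrivals is then served at station 2, and so
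\begin{equation}\label{eq:ratio}
 \rho_2/\rho_2^*=\E(K)/\E(N).
\end{equation}

\medskip\noindent\emph{A bound on $K$ which does not involve the service times.}
Let $Z_n$ be the number of class-3 arrivals in $(t_{n-1},t_n]$, including deleted ones. The $Z_n$ are i.i.d. Let $V$ be the remaining work at station 3 plus $1/4$ times the number of waiting customers at station 2. Each arrival raises $V$ by at most $1/4$, and no other event raises it. While $V>0$, server 3 is working, because $c_2=1$. Since $t_n-t_{n-1}\ge1$, the value of $4V$ found by customer $n$ is at most $v_n$, where
\[
 v_0=0,\qquad v_n=(v_{n-1}-3)^++Z_n .
\]
Summing $v_n\le v_{n-1}-1(v_{n-1}>0)+Z_n$, we see that at most $Z_1+\cdots+Z_l$ of the integers $v_1,\ldots,v_l$ are positive. Define
\[
 T=\min\{j\ge1;\ Z_1+\cdots+Z_{7j}<j\}.
\]
Divide $1,\ldots,7T$ into $T$ blocks of seven consecutive indices. Then $v_n$ vanishes throughout some block $l,\ldots,l+6$.

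If customer $l$ finds server 2 idle, then $K\le l$. Otherwise, the service in progress ends by time $t_{l+6}$. From customer $l$ on, those who arrive before it ends are transferred at once, and the next one finds both stations empty. Therefore
\begin{equation}\label{eq:KT}
 K\le7T
\end{equation}
for all admissible values of the service times.

Let $\mathcal E$ be the event that $t_n=n$ and $Z_n=0$ for $1\le n\le7$. On $\mathcal E$, we have $K=\lceil S\rceil$ and $N=1$, again for all admissible values of the service times. Both $T$ and $\mathcal E$ depend only on the arrival processes, and $\PP(\mathcal E^c)\to0$ as $\varepsilon\to0$.

\medskip\noindent\emph{Dependence on one service time.}
Fix the arrival processes, with $T<\infty$. Assign the service times of classes $2$ and $2|3$ in the order in which services start, and those of class 3 in order of arrival. By \eqref{eq:KT}, the pair $(K,N)$ is determined by at most $15T$ service times, and there are at most $8T$ arrival epochs in $[0,t_{7T}]$. By a \emph{form} we mean one of these epochs plus the sum of a subset of these service times. There are at most $R=8T\,2^{15T}$ forms.

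During the cycle, the scheduled completion epoch of each customer in service is a form, and the preceding sequence of events determines which form it is. This follows by induction on the events. Such an epoch is the starting epoch of the service, plus its length, plus, for class $2|3$, the class-3 service times which have interrupted it. The starting epoch is an arrival epoch or an earlier completion epoch, whose form involves only customers who have left. The next event is found by comparing forms. Hence the ordering of the forms, including ties, and the set of deleted customers determine $(K,N)$.

Now vary one service time and keep the others fixed. The forms are affine in this variable, so any two of them either coincide or meet at most once. Allowing for the value 0, we conclude that $K$ and $N$ are step functions of this variable with at most $R^2+1$ break points.

Let $\psi$ be either $K-\lceil S\rceil$ or $N-1$. By the above, there is an absolute constant $C>1$ such that $|\psi|\le C^T$, and such that the total variations of $\psi$ in the single service times, each maximized over the others, have sum at most $C^T$. A step function $\chi$ is a constant plus a linear combination of indicators of open or closed half-lines, whose absolute coefficients sum to its total variation $\operatorname{TV}(\chi)$. Hence, for distribution functions $H$ and $H'$,
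\[
 \Big|\int\chi\,dH-\int\chi\,dH'\Big|\le\operatorname{TV}(\chi)\,\sup_t|H(t)-H'(t)|.
\]
Change the laws of the service times from $F$ to $F'$ one at a time, and then average over the arrivals. Since $\psi$ vanishes on $\mathcal E$, we obtain
\begin{equation}\label{eq:psi}
 |\E_F(\psi)|\le\kappa_0,\qquad|\E_F(\psi)-\E_{F'}(\psi)|\le\kappa_0\|F-F'\|,
\end{equation}
where $\kappa_0=\E(C^T;\mathcal E^c)$.

\medskip\noindent\emph{Conclusion.}
Let $z=4C^2$. As $\varepsilon\to0$, $\E(z^{Z_1})=\E(e^{\varepsilon(z-1)t_1})\to1$. For small $\varepsilon$, Markov's inequality therefore gives
\[
 \PP(T>j)\le\PP(Z_1+\cdots+Z_{7j}\ge j)\le\big(\E(z^{Z_1})^7/z\big)^j\le(2C^2)^{-j}.
\]
Thus $\E(C^{2T})\le2C^2$, and in particular $\E(K)<\infty$. By the Cauchy--Schwarz inequality, $\kappa_0\to0$ as $\varepsilon\to0$.

Put $a_1=\E_F(K-\lceil S\rceil)$, $a_2=\E_F(N-1)\ge0$ and
\[
 g=\E_F\lceil S\rceil=1+\sum_{n=1}^5(1-F_2(n)).
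\]
Then $g\le6$, and $g$ is 5-Lipschitz in $F$. By \eqref{eq:ratio},
\[
 \Delta_\varepsilon(F)=\frac{a_1-ga_2}{1+a_2}.
\]
Once $\kappa_0\le1$, \eqref{eq:psi} shows that $|\Delta_\varepsilon|\le7\kappa_0$ and that $\Delta_\varepsilon$ has Lipschitz constant at most $12\kappa_0+7\kappa_0^2\le19\kappa_0$. This proves the lemma. \qed

\end{document}
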